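# Stronger inference rules can slow down the fast closure: sharp separations between closure algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphoid closure of a set of conditional independence statements can be represented by its maximal triples, the fast closure. Baioletti, Busanello and Vantaggi gave two algorithms for computing it: FC2, with two inference rules, and FC1, with a single stronger rule. We determine how far apart they can be. Their numbers of productive iterations satisfy $t_1\le t_2\le 2t_1$, and every such pair of positive integers occurs. Yet either algorithm can be forced to store $3^{n-o(n)}$ triples on $n$ variables while the other runs in polynomial time, and the base 3 is optimal. Adding finitely many compositions of the rules of FC2, within the same iteration scheme, does not remove the problem. Every such algorithm stores at least $2^{2^k}-2$ triples on some input of $O(k)$ statements on which FC1 or FC2 generates only $O(k^3)$.

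**Keywords:** Conditional independence; Graphoid; Fast closure; Inference rules; Lower bounds

## 1. Introduction

The conditional independence statements of a strictly positive probability are closed under the graphoid rules [3,8]. The closure of a few statements can be far too large to list. Studený [10,11] therefore proposed to keep only the dominant statements, and gave an iterative procedure for finding them in the semi-graphoid case. This approach has been refined in [4,6,13], and it is compared with the use of elementary statements in [9].

For graphoids, Baioletti, Busanello and Vantaggi [1] call the set of maximal statements the *fast closure*. Their algorithm FC2 repeatedly applies generalized contraction and intersection, and discards redundant statements. Their algorithm FC1 uses instead a rule $U$ that yields all the graphoid consequences of two statements at once. They observe that FC1 never needs more iterations than FC2, and they argue that it also generates fewer triples [1, Section 4.2]. Their experiments on random inputs agree. They end by asking about other groups of rules for computing the fast closure.

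Our purpose is to establish how much can be gained, or lost, by changing the rules. We prove the following.

- Rule $U$ saves at most half of the iterations, and every saving in this range occurs (Theorem 6).
- Either algorithm can store $3^{n-o(n)}$ triples while the other runs in polynomial time (Theorem 10). The ratio of their storage never exceeds $3^n$. In particular, FC1 can generate exponentially more triples than FC2.
- Every finite group of rules obtained by adding compositions of generalized contraction and intersection, and used in the same scheme, loses doubly exponentially to FC1 or to FC2 on some inputs (Theorem 13). All such groups of bounded depth also lose simultaneously to one deeper group (Theorem 14).

We know of no earlier worst-case separation between these algorithms. The closest lower bound is due to Matúš [7], who showed that semi-graphoid inferences can be exponentially long. We also use chains of forced inferences, but ours are short and serve only to control the order of events. Large intermediate results are known for other incremental methods [2,12], and the idea that accelerating one part of a computation can delay the whole goes back at least to Graham's scheduling anomalies [5].

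Section 2 recalls the algorithms. Section 3 constructs sets of statements that produce a given triple at a prescribed iteration. Section 4 uses them to separate FC1 from FC2, and Section 5 treats other groups of rules. Section 6 concludes.

## 2. Graphoids and closure algorithms

### 2.1. Triples and rules

Let $S$ be a set of $n$ variables, and let juxtaposition of sets denote union. A *triple* $\theta=(A,B\mid C)$ consists of pairwise disjoint subsets of $S$, with nonempty *sides* $A$ and $B$. Its conditioning set is $C(\theta)=C$ and its support is $X(\theta)=ABC$. We identify $\theta$ with its transpose $(B,A\mid C)$, which accounts for symmetry.

Decomposition and weak union lead from $\theta$ exactly to the triples $\theta'=(A',B'\mid C')$ with $A'\subseteq A$, $B'\subseteq B$ and $C\subseteq C'\subseteq ABC$ [1, Proposition 1]. We then say that $\theta'$ is *g-included* in $\theta$, and write $\theta'\sqsubseteq\theta$. The set of triples g-included in some member of $H$ is denoted by $\downarrow H$. Sets of this form are *lower sets*.

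The remaining graphoid rules are contraction and intersection:

- G4: from $(P,Q\mid RD)$ and $(P,R\mid D)$ deduce $(P,QR\mid D)$;
- G5: from $(P,Q\mid RD)$ and $(P,R\mid QD)$ deduce $(P,QR\mid D)$.

An expression with an empty side is regarded as vacuous. If a premise is vacuous, the conclusion is vacuous or equals the other premise, so such steps can be omitted from a derivation.

A lower set is *closed* if it is closed under G4 and G5. Every set $\downarrow\theta$ is closed. The closure of $J$ is denoted by $\bar J$, and the fast closure $J_*$ is the set of maximal triples of $\bar J$.

Call two triples *linked* if they are equal or are the two premises of an application of G4 or G5. The following properties can be read off the rules.

- (L1) Linked triples have a common side, and the conditioning set of each lies in the support of the other.
- (L2) A conclusion shares with each premise either its support or its conditioning set.
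- (L3) Variables on opposite sides of a conclusion are on opposite sides of a premise.

Two lower sets are *unlinked* if no member of one is linked to a member of the other. In particular they are disjoint.

### 2.2. The two algorithms

Let $\theta_i=(A_i,B_i\mid C_i)$ have support $X_i$, with an order of the sides chosen. Generalized contraction and intersection are the partial operations

$$gc(\theta_1,\theta_2)=\big(A_1\cap A_2,\ (B_1\setminus C_2)\cup(B_2\cap X_1)\ \big|\ C_2\cup(A_2\cap C_1)\big),$$

$$gi(\theta_1,\theta_2)=\big(A_1\cap A_2,\ (B_1\cap X_2)\cup(B_2\cap X_1)\ \big|\ D_{12}\big),$$

where $D_{12}=(C_1\cap C_2)\cup(C_1\cap A_2)\cup(A_1\cap C_2)$. Each is defined when $C_1\subseteq X_2$, $C_2\subseteq X_1$, $A_1\cap A_2\neq\emptyset$, and the two sets forming the second side are nonempty and together contain at least two elements. We use two results from [1].

**(S1)** [1, Propositions 8 and 9]. The operation $gc$ (respectively $gi$) is defined exactly when G4 (respectively G5) applies, with $P\subseteq A_1\cap A_2$, to a first premise in $\downarrow\theta_1$ and a second in $\downarrow\theta_2$. Its value is one of these conclusions and g-includes all of them.

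**(S2)** [1, Theorem 29]. If $C_1\subseteq X_2$ and $C_2\subseteq X_1$, every member of $\{\theta_1,\theta_2\}_*$ is one of the following: $\theta_1$ or $\theta_2$; one of the eight triples obtained from
$$\hat\theta=\big(A_1\cap A_2,\ B_1\cup(B_2\cap X_1)\ \big|\ D_{12}\big)$$
by exchanging or transposing the arguments; or
$$\nu=\big((A_1\cap B_2)\cup(B_1\cap A_2),\ (A_1\cap A_2)\cup(B_1\cap B_2)\ \big|\ C_1C_2\big).$$
If either inclusion fails, $\downarrow\{\theta_1,\theta_2\}$ is already closed, by (L1).

Both algorithms start from $J_0=N_0=J$. Iteration $t$ collects in $N_t$ the conclusions of all pairs in $J_{t-1}\times N_{t-1}$, and lets $J_t$ be the set of maximal triples of $J_{t-1}\cup N_t$. The algorithm stops when $J_t=J_{t-1}$.

In FC1 the conclusions of a pair are the members of $\{\theta_1,\theta_2\}_*$. In FC2 they are the values of $gc$ and $gi$ in all orders and orientations. In both cases there are at most 12.

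For a lower set $\mathcal D$, let $F_1(\mathcal D)$ be the union of the closures of its pairs. Let $F_2(\mathcal D)$ be the lower set generated by $\mathcal D$ and the conclusions of single applications of G4 or G5 to its members. Throughout, $\alpha\in\{1,2\}$.

**Lemma 1.** *In FC$\alpha$ we have $\downarrow J_t=F_\alpha^t(\downarrow J)$.*

**Proof.** Since $N_t\subseteq\ \downarrow J_t$, we have $\downarrow J_{t+1}\subseteq F_\alpha(\downarrow J_t)$. For the converse, by (S1) it suffices that every pair $\theta,\theta'\in J_t$ has been examined by iteration $t+1$. Let $i$ and $i'$ be the last indices up to $t$ with $\theta\in N_i$ and $\theta'\in N_{i'}$, say $i\le i'$. Then $\theta\in J_{i'}$, so the pair is examined in iteration $i'+1$. □

If the lower sets $\mathcal E_j$ are pairwise unlinked, then
$$F_\alpha\Big(\bigcup_j\mathcal E_j\Big)=\bigcup_jF_\alpha(\mathcal E_j),\tag{1}$$
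because $\downarrow\{\sigma,\tau\}$ is closed whenever $\sigma$ and $\tau$ come from different sets.

Let $t_\alpha(J)$ be the least $t$ with $F_\alpha^t(\downarrow J)=\bar J$, the number of productive iterations. Let $s_\alpha(J)=\max_t|J_t|$, the number of triples that FC$\alpha$ *stores*. A triple g-includes at most $3^n$ triples, so $|J_*|\le s_\alpha(J)\le|\bar J|\le3^n|J_*|$. Hence
$$3^{-n}\le s_1(J)/s_2(J)\le3^n.\tag{2}$$
The optimizations in [1, Section 4.2] do not change the sets $J_t$. Our lower bounds therefore apply to the optimized version too.

The next statement is essentially observed in [1, Section 4.2]. We include a proof.

**Proposition 2.** *For every lower set $\mathcal D$, we have $F_2(\mathcal D)\subseteq F_1(\mathcal D)\subseteq F_2^2(\mathcal D)$.*

**Proof.** The first inclusion is clear. For the second, take $\theta_1,\theta_2\in\mathcal D$ as in (S2). Put $P=A_1\cap A_2$, $Q=(B_1\cup B_2)\cap X_1\cap X_2$ and $D=D_{12}$. Rule G5, applied to
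$$(P,Q\cap B_1\mid (Q\setminus B_1)D)\sqsubseteq\theta_1\quad\text{and}\quad(P,Q\setminus B_1\mid(Q\cap B_1)D)\sqsubseteq\theta_2,$$
gives
$$(P,Q\mid D)\in F_2(\mathcal D).\tag{3}$$
Then G4 with $(P,B_1\setminus X_2\mid QD)\sqsubseteq\theta_1$ gives $\hat\theta$.

Write $\nu=(P'',PP'\mid E)$, with $P'=B_1\cap B_2$. The triple (3) g-includes $(P'',P\mid P'E)$. Its analogue for the transposed arguments g-includes $(P'',P'\mid PE)$. One more application of G5 gives $\nu$. □

## 3. Delaying a triple

### 3.1. Lines

By (L2), one application of G4 or G5 cannot both remove a variable from the conditioning set of a premise and add a variable to its support. Rule $U$ can do both. We build chains of inferences in which this difference accumulates.

**Definition 3.** Let $\beta=(A,B\mid C)$, let $\ell\ge2$, and let $m\ge2$ be even. Take pairwise disjoint nonempty sets $W_1,\dots,W_\ell$ outside $X(\beta)$, and put $W_i=\emptyset$ for $i>\ell$. Let $(P_i,Q_i)$ be $(B,A)$ if $\ell-i$ is even, and $(A,B)$ otherwise. With $M_i=CW_{i+1}\cdots W_{i+m-1}$, define
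$$\begin{aligned}
e_i&=(A,B\mid CW_{i+1}\cdots W_{i+m})&&(0\le i\le\ell),\\
h_i&=(P_i,\ W_iW_{i+m}\mid Q_iM_i)&&(1\le i\le\ell),\\
g_i&=(P_i,\ Q_iW_iW_{i+m}\mid M_i)&&(1\le i\le\ell).
\end{aligned}$$
The set $\Lambda=\{e_0,h_1,\dots,h_\ell\}$ is a *line* of length $\ell$ for $\beta$. The sets $\downarrow g_i$ are its *cells*.

Note that $e_\ell=\beta$, and that cell $i$ contains $e_{i-1}$, $h_i$ and $e_i$.

**Lemma 4.** *Suppose that $\sigma\sqsubseteq g_i$ and $\tau\sqsubseteq g_j$ are linked, with $i<j$. Then $j=i+1$, and $\sigma\sqsubseteq e_i$ or $\tau\sqsubseteq e_i$.*

**Proof.** By (L1), the nonempty set $W_{i+1}\subseteq C(\sigma)$ lies in $X(\tau)$. This forces $j=i+1$. As $m$ is even, no set $W_u$ meets both a side of $g_i$ and a side of $g_{i+1}$. Thus the common side of $\sigma$ and $\tau$ lies in $Q_i$ or in $P_i=Q_{i+1}$.

In the first case the other side of $\sigma$ lies in $P_i$. By (L1), $X(\sigma)$ contains $W_{i+m}\subseteq C(\tau)$, and $C(\sigma)$ misses $W_i$. Hence $\sigma\sqsubseteq e_i$.

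In the second case the other side of $\tau$ lies in $P_{i+1}$. By (L1), $X(\tau)$ contains $W_{i+1}$, and $C(\tau)$ misses $W_{i+m+1}$. Hence $\tau\sqsubseteq e_i$. □

Taking $\sigma=\tau$, we see that only consecutive cells meet, and that cells $i$ and $i+1$ meet in $\downarrow e_i$. In particular $\downarrow h_i$ meets only cell $i$, and $\downarrow e_0$ meets only cell 1.

The lemma also shows that every application of G4 or G5 within the union of the cells takes place inside one cell. So a lower subset of this union is closed whenever its intersection with each cell is closed. Put
$$\mathcal D_i=\ \downarrow\{e_0,g_1,\dots,g_i,h_{i+1},\dots,h_\ell\}\qquad(0\le i\le \ell).$$

**Proposition 5.** *Let $1\le i\le\ell$.*

1. *If $i>\ell-m$, then $F_2(\mathcal D_{i-1})=\mathcal D_i$.*
2. *If $i\le\ell-m$, then $F_2(\mathcal D_{i-1})\subsetneq F_2^2(\mathcal D_{i-1})=\mathcal D_i$.*
3. *In both cases $F_1(\mathcal D_{i-1})=\mathcal D_i$.*

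**Proof.** The set $\mathcal D_{i-1}$ contains the cells before $i$. It meets cell $i$ in $\downarrow\{e_{i-1},h_i\}$ and each later cell $j$ in $\downarrow h_j$. So $F_2$ can add only triples of cell $i$.

Rule G5, applied to $e_{i-1}=(P_i,Q_i\mid W_iM_i)$ and $(P_i,W_i\mid Q_iM_i)\sqsubseteq h_i$, gives
$$u_i=(P_i,Q_iW_i\mid M_i).$$
If $i>\ell-m$, then $u_i=g_i$, which proves part 1.

If $i\le\ell-m$, then G4 applied to $(P_i,W_{i+m}\mid Q_iW_iM_i)\sqsubseteq h_i$ and $u_i$ gives $g_i$ in a second round. Every new conclusion of the first round has a premise in $\downarrow e_{i-1}$. By (L2), its support misses $W_{i+m}$ or its conditioning set contains $W_i$. It therefore g-includes no member of $\downarrow e_i$. Thus the first round does not produce $e_i$ and leaves the later cells unchanged. The second round again adds only triples of cell $i$. This proves part 2.

For part 3, we have just derived $g_i$ from the pair $e_{i-1},h_i$. If $i=\ell$ we are done, since $\mathcal D_\ell$ is closed. Otherwise consider the lower sets generated by:

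- the listed generators of $\mathcal D_i$ except $h_{i+1}$;
- the listed generators of $\mathcal D_{i-1}$ except $h_i$;
- the pair $h_i,h_{i+1}$.

Each meets every cell in the empty set or in a set of the form $\downarrow\theta$, so each is closed. All three lie in $\mathcal D_i$, and any two generators of $\mathcal D_{i-1}$ lie together in one of them. □

Call a line *narrow* if $m=2$ and *wide* if $m=2\ell$. Its *release time* is the first $t$ with $\beta\in F_\alpha^t(\downarrow\Lambda)$. Proposition 5 gives the following values.

| Release time | FC1 | FC2 |
|---|---|---|
| narrow line of length $\ell$ | $\ell$ | $2\ell-2$ |
| wide line of length $\ell$ | $\ell$ | $\ell$ |

Before its release time, a line stays inside its *locked part* $\mathcal L=\mathcal D_{\ell-1}$. Since $h_\ell=(B,W_\ell\mid AC)$, we have:
$$\text{if }\sigma\in\mathcal L,\text{ then }C(\sigma)\text{ contains }A\text{ or one of }W_1,\dots,W_\ell.\tag{4}$$

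Call a triple in a cell *regular* if each of its components is a union of some of the sets $A,B,C,W_1,\dots,W_\ell$. A cell has at most $3^4=81$ regular triples. The formulas in Section 2.2 show that both algorithms derive only regular triples from regular triples of one line.

### 3.2. The number of iterations

**Theorem 6.** *Every $J$ satisfies $t_1(J)\le t_2(J)\le2t_1(J)$. For all integers $1\le p\le q\le2p$ there is a set $J$ of $p+1$ triples with $t_1(J)=p$ and $t_2(J)=q$.*

**Proof.** The inequalities follow from Proposition 2. For the second claim take a line with $m=2p$ and $\ell=p+q$, and let $J=\{e_0,h_1,\dots,h_p\}$. The proof of Proposition 5 applies to $i\le p$ with the later $h_j$ omitted, and $\downarrow\{g_1,\dots,g_p\}$ is closed. Each of the $p$ steps costs FC1 one iteration. The first $q-p$ steps cost FC2 two iterations each, and the others cost one. □

## 4. Separating FC1 from FC2

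### 4.1. Two competing lines

We now combine two lines. One releases a triple $\eta$ that starts the production of many incomparable triples. The other releases a triple $\kappa$ that g-includes all of them. The cost of an algorithm depends on which release comes first.

Let $Z$ and $V$ be disjoint. Let $H$ be a nonempty set of triples $\beta=(A_\beta,B_\beta\mid C_\beta)$ with
$$A_\beta\subseteq Z,\qquad B_\beta\subseteq V,\qquad Z\subseteq X(\beta)\subseteq ZV.$$
A *race over $H$* is a set $J$ constructed as follows.

1. Take a new set $\Omega$ and distinct nonempty proper subsets $L_\beta\subset\Omega$. A set of size $\lceil\log_2(|H|+2)\rceil$ suffices. Let $\tilde H$ consist of the triples $\tilde\beta=(A_\beta,B_\beta\mid C_\beta L_\beta)$.
2. Take a line $\Lambda_\eta$ of length $\ell$ for $\eta=(\Omega,V\mid Z)$, and put $J'=\tilde H\cup\Lambda_\eta$.
3. Let $A^\circ$ be the union of $Z\Omega$ and the sets $W_i$ of this line with $\ell-i$ even. Let $B^\circ$ be the union of $V$ and the other sets $W_i$. With a new variable $d$, put
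$$\kappa^-=(A^\circ,B^\circ\mid\emptyset),\qquad\kappa=(A^\circ\cup\{d\},B^\circ\mid\emptyset).$$
4. Take a line $\Lambda_\kappa$ of length $\ell'$ for $\kappa$, and put $J=J'\cup\Lambda_\kappa$.

Thus $|J|=|H|+\ell+\ell'+2$. Every member of $J'$ is g-included in $\kappa^-$, so $\overline{J'}\subseteq\ \downarrow\kappa^-$. It follows that $\bar J=\overline{\Lambda_\kappa}$ and $|J_*|=\ell'$.

Since $(L_\beta,B_\beta\mid A_\beta C_\beta)\sqsubseteq\eta$, rule G5 gives
$$H\subseteq F_2\big(\downarrow(\tilde H\cup\{\eta\})\big).\tag{5}$$
Let $\mathcal L_\eta$ and $\mathcal L_\kappa$ be the locked parts of the two lines.

**Lemma 7.** *The sets $\mathcal L_\kappa$ and $\downarrow\kappa^-$ are unlinked. The sets $\mathcal L_\eta$ and $\downarrow\tilde\beta$, for $\beta\in H$, are pairwise unlinked.*

**Proof.** We apply (L1). By (4), a triple in $\mathcal L_\kappa$ is conditioned on some variable outside $X(\kappa^-)$. Also by (4), a triple in $\mathcal L_\eta$ is conditioned on all of $\Omega$ or on some $W_i$, and neither set lies in $X(\tilde\beta)$. Finally, if $\sigma\sqsubseteq\tilde\beta$, then $C(\sigma)\cap\Omega=X(\sigma)\cap\Omega=L_\beta$, and the sets $L_\beta$ are distinct. □

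Fix an algorithm FC$\alpha$. Let $T$ and $T'$ be its release times for $\Lambda_\eta$ and $\Lambda_\kappa$. Lemma 7 and (1) give, by induction,
$$\downarrow J_t=F_\alpha^t(\downarrow\Lambda_\kappa)\cup F_\alpha^t(\downarrow J')\qquad(t\le T'),\tag{6}$$
$$F_\alpha^t(\downarrow J')=F_\alpha^t(\downarrow\Lambda_\eta)\ \cup\downarrow\tilde H\qquad(t\le T).\tag{7}$$

**Proposition 8.** *If $T'\le T$, then FC$\alpha$ stops after $T'+1$ iterations and stores at most $81(\ell+\ell')+|H|$ triples. It generates $O(|J|^3)$ triples, counting repetitions, and runs in time polynomial in $|J|$ and $n$.*

**Proof.** By (6), $\downarrow J_t$ first equals $\bar J$ at $t=T'$.

We claim that for $t\le T'$, each member of $J_t\cup N_t$ belongs to $\tilde H$ or is a regular triple in $F_\alpha^t(\downarrow\Lambda)$ for one of the lines $\Lambda$. This holds at $t=0$. For $t<T'$ both lines are locked. By Lemma 7, a pair that does not come from a single line yields no triple other than its own members. A pair from one line yields regular triples of that line. The claim follows by induction.

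Hence each of the $O(|J|)$ iterations examines $O(|J|^2)$ pairs, each with at most 12 conclusions. □

For a given $r\geq 1$, the table of release times provides two useful races.

- (a) Take $\Lambda_\eta$ narrow of length $r+3$, and $\Lambda_\kappa$ wide of length $2r+4$. Then $T'=T+r+1$ for FC1, and $T'=T$ for FC2.
- (b) Take $\Lambda_\eta$ wide and $\Lambda_\kappa$ narrow, both of length $r+3$. Then $T'=T+r+1$ for FC2, and $T'=T$ for FC1.

### 4.2. The number of stored triples

To approach the bound (2), we need nearly all the variables to take three roles independently. We arrange this at one precise iteration, before the triples produced can merge.

Let $k,b\ge1$. Take $Z=\{z_1,\dots,z_{2^k}\}$, and split $V$ into blocks $V_1,\dots,V_{2^k}$ of size $3b$. A *choice* on a nonempty set $I\subseteq\{1,\dots,2^k\}$ is a map $f$ assigning to each $j\in I$ two disjoint $b$-element subsets $C_f^j,O_f^j$ of $V_j$. Let $C_f$ and $O_f$ be their respective unions over $j\in I$, let $Z_I=\{z_j:j\in I\}$, and put
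$$\beta_f=\big(Z_I,\ V\setminus C_fO_f\ \big|\ C_f\cup(Z\setminus Z_I)\big).$$
Let $H$ consist of the triples $\beta_f$ with $|I|=1$. There are $\mu=(3b)!/(b!)^3$ of them for each block. A choice is *total* if $I=\{1,\dots,2^k\}$.

**Lemma 9.** *In a race over this $H$, if $T+k+1<T'$, then $s_\alpha(J)\ge\mu^{2^k}$.*

**Proof.** If $f$ and $f'$ have disjoint domains, then $gi$, applied with the sides in $V$ first, takes $\beta_f,\beta_{f'}$ to $\beta_{f\cup f'}$. By (5) and $k$ doublings, all $\mu^{2^k}$ triples $\beta_f$ with $f$ total belong to $\downarrow J_t$, where $t=T+k+1$. We show that a member $\theta$ of $J_t$ g-includes at most one of them.

Suppose $\beta_f\sqsubseteq\theta$ with $f$ total. Since $\beta_f\sqsubseteq\kappa^-$, Lemma 7 gives $\theta\notin\mathcal L_\kappa$. So $\theta\in F_\alpha^t(\downarrow J')$, by (6).

The set $\downarrow\tilde H$ is closed. By (7), each member of $F_\alpha^{T+1}(\downarrow J')$ therefore follows from $\Lambda_\eta$ and at most one member of $\tilde H$. Each further iteration at most doubles this number. Thus we can fix a set $E\subseteq\tilde H$, depending only on $\theta$, with
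$$|E|\le2^k\qquad\text{and}\qquad\theta\in\overline{\Lambda_\eta\cup E}.$$

Every $z_j$ lies in a side of $\theta$, and none lies in a side of a member of $\Lambda_\eta$. By (L3), $E$ has a member for each block, and hence exactly one. Let $C^j,O^j\subseteq V_j$ be the sets that define this member.

Consider the following property of a triple $\sigma$:

> if $z_j$ lies in a side of $\sigma$, then $C^j\subseteq C(\sigma)$ and $O^j\cap X(\sigma)=\emptyset$.

It holds on $\Lambda_\eta\cup E$ and passes to g-included triples. We check that G4 and G5 preserve it within $\downarrow\kappa^-$.

- If $z_j\in P$, both premises satisfy the two requirements. The conditioning set of the conclusion is the intersection of theirs, and its support is the union of theirs.
- If $z_j\in QR$, then $QR\subseteq A^\circ$, so $QR$ misses $V$. Within $V$, the conclusion and both premises then have the same conditioning set and the same support. One premise has $z_j$ in a side.

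So $\theta$ has the property. Since $\beta_f\sqsubseteq\theta$, we obtain $C^j\subseteq C_f^j$ and $O^j\subseteq O_f^j$. All four sets have size $b$, so $E$ determines $f$. □

**Theorem 10.** *For each $\alpha\in\{1,2\}$ and all large $n$, there is a set $J$ of $n^{1+o(1)}$ triples on $n$ variables, with $|J_*|=O(\log n)$, such that FC$\alpha$ stores $3^{n-o(n)}$ triples while the other algorithm runs in polynomial time. Consequently, over nonempty inputs on $n$ variables,*
$$\max_J\frac{s_1(J)}{s_2(J)}=3^{n-o(n)}\qquad\text{and}\qquad\max_J\frac{s_2(J)}{s_1(J)}=3^{n-o(n)}.$$

**Proof.** Choose $k$ with $n/\sqrt{\log n}\le2^k<2n/\sqrt{\log n}$, and let $b=\lfloor n/(3\cdot2^k)\rfloor-1$. Then $b\to\infty$, $\mu=n^{o(1)}$ and $|H|=n^{1+o(1)}$. Moreover
$$n-6\cdot2^k\le|V|\le n-3\cdot2^k.$$

Use race (a) if $\alpha=1$ and race (b) if $\alpha=2$, with $r=k+1$ and singleton sets $W_i$. The construction needs $|V|+2^k+O(\log n)\le n$ variables. Proposition 8 applies to the other algorithm. Since $\mu$ is the largest trinomial coefficient of order $3b$, Lemma 9 gives
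$$s_\alpha(J)\ge\mu^{2^k}\ge\left(\frac{3^{3b}}{(3b+1)^2}\right)^{2^k}=3^{n-o(n)}.$$
The matching upper bounds are (2). □

On these inputs the slower algorithm stores $|\bar J|^{1-o(1)}$ triples. On the exponential scale, it gains nothing over listing the complete closure.

## 5. Other groups of inference rules

### 5.1. Inputs with few statements

We first replace $H$ by a set for which the exact timing does not matter. Let $k\ge2$, and let $Z=\{z_j\}$ and $V=\{v_j\}$ be indexed by $j\in\{0,1\}^k$. For a nonempty proper subset $I$ of $\{0,1\}^k$, with complement $I^c$, put
$$\gamma_I=(Z_I,V_{I^c}\mid Z_{I^c}V_I).$$
Let $H_k$ consist of the $2k$ triples $\gamma_I$ for which $I$ is obtained by fixing one coordinate.

**Lemma 11.** *Consider a race over $H_k$.*

1. *All the triples $\gamma_I$ are obtained from $\downarrow(\tilde H_k\cup\{\eta\})$ by $k+\lceil\log_2k\rceil+1\le2k+1$ applications of $F_2$.*
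2. *If $G\subseteq\mathcal L_\kappa\cup\overline{J'}$ and $\downarrow G$ contains every $\gamma_I$, then $|G|\ge2^{2^k}-2$.*

**Proof.** One application gives $H_k$, by (5). By (3), one application leads from $\gamma_I,\gamma_{I'}$ to each of $\gamma_{I\cap I'}$ and $\gamma_{I\cup I'}$ whose index set is nonempty and proper. Thus $\lceil\log_2k\rceil$ rounds give all singletons, and $k$ more give all $I$.

For part 2, no member of $\mathcal L_\kappa$ g-includes any $\gamma_I$, by Lemma 7. Suppose that $\theta\in\overline{J'}$ g-includes both $\gamma_I$ and $\gamma_{I'}$, with $j\in I\setminus I'$. As $\theta\sqsubseteq\kappa^-$, the variables $z_j$ and $v_j$ are on opposite sides of $\theta$. No member of $J'$ has them on opposite sides, which contradicts (L3). □

**Example 1.** Take race (a) over $H_6$, with $r=10$, $|\Omega|=4$ and singleton sets $W_i$. It has 51 statements on 170 variables, and its fast closure has 24 triples. By Proposition 8, FC2 stops after 25 iterations and stores at most 3009 triples. By (6) and Lemma 11, FC1 stores at least $2^{64}-2$ triples at iteration 23.

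### 5.2. Composite rules

A *composite rule* is an expression built from symbols for triples, possibly repeated, by means of $gc$, $gi$ and transposition. It yields a conclusion when all its operations are defined.

An *admissible group* $\mathcal R$ is a finite set of composite rules containing $gc(\theta_1,\theta_2)$ and $gi(\theta_1,\theta_2)$. Its *depth* is the largest nesting depth of $gc$ and $gi$ in its rules. In each iteration, the algorithm FC$[\mathcal R]$ adds the conclusions of all its rules on all tuples of current triples, in all orientations, and keeps the maximal triples.

The sets $J_t$ of FC2 arise in this way. By Proposition 2, so do those of FC1, using all expressions of depth at most two in two symbols.

More generally, $r$ triples divide the variables into at most $4^r$ classes, and composite rules never split a class. They can therefore produce at most $4^{4^r}$ different triples. So the natural extension of $U$, which computes the fast closure of any $r$ triples at once, is also described by an admissible group. The same count shows that FC$[\mathcal R]$ never stores more than $4^{4^{|J|}}$ triples.

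By (S1), enlarging the arguments of a composite rule under g-inclusion keeps it defined and enlarges its value. Hence $\downarrow J_t=F_{\mathcal R}^t(\downarrow J)$ for a monotone operator $F_{\mathcal R}$. If the depth is at most $c$, then
$$F_2(\mathcal D)\subseteq F_{\mathcal R}(\mathcal D)\subseteq F_2^c(\mathcal D).\tag{8}$$

We also use the following observation.

**(M)** Suppose that the arguments of a rule come from pairwise unlinked lower sets. Suppose also that each subexpression whose arguments come from just one of these sets has its value, if defined, in that set. Then the rule is undefined whenever arguments from two of the sets occur. Indeed, a smallest subexpression involving two sets is undefined by (S1).

**Lemma 12.** *Let $\mathcal R$ be admissible of depth $c$. Let $\Lambda$ be a line for $\beta$ of length $\ell>c$, in which each of $A,B,W_1,\dots,W_\ell$ has at least two elements. Let $\rho$ be the least $t$ with $F_{\mathcal R}^t(\downarrow\Lambda)\not\subseteq\mathcal D_{\ell-c-1}$. Then $\rho$ depends only on $\mathcal R$, $\ell$ and $m$, and*
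$$\ell/c-1\le\rho\le2\ell,\qquad\beta\in F_{\mathcal R}^{\rho+2c+2}(\downarrow\Lambda).$$

**Proof.** The bounds on $\rho$ follow from (8) and Proposition 5.

Every triple computed from $\Lambda$ is regular and has $C$ in its conditioning set. It also has $AB$ in its support, because the values of $gc$ and $gi$ have supports containing $X_1\cap X_2$. The requirement of two elements in the definition of these operations is automatic. Thus definedness and g-inclusion do not depend on the particular sets $A,B,C,W_i$, and neither does $\rho$.

At iteration $\rho$, some computed triple $\theta$ lies in a cell $j\ge\ell-c$ and is not g-included in $h_j$. One side of $\theta$ is $P_j$. The set $Q_j$ lies in the other side, since $Q_j\subseteq C(\theta)$ would give $\theta\sqsubseteq h_j$. So $\theta$ g-includes $(P_j,Q_j\mid KM_j)$ for some $K\subseteq W_jW_{j+m}$.

Apply G5 with $(P_j,K\mid Q_jM_j)\sqsubseteq h_j$, and then G4 with $(P_j,W_jW_{j+m}\setminus K\mid Q_jKM_j)\sqsubseteq h_j$. This gives $g_j$ within two iterations. Each later $g_i$ takes at most two more, and $\beta\sqsubseteq g_\ell$. □

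**Theorem 13.** *Let $\mathcal R$ be an admissible group. For every $k\ge2$ there is a set of $O(k)$ triples on $O(2^k)$ variables on which FC$[\mathcal R]$ stores at least $2^{2^k}-2$ triples, while FC1 or FC2 generates only $O(k^3)$. The implied constants depend only on $\mathcal R$.*

**Proof.** Let $c$ be the depth of $\mathcal R$, and put $\Delta=2k+2c+3$. Write $\rho_N(\ell)$ and $\rho_W(\ell)$ for the times in Lemma 12 for narrow and wide lines. Put $a_j=2^j\Delta+2$, so that $a_{j+1}=2a_j-2$. Fix $s$, depending only on $c$, with $2^s>c(2s+4)$.

We claim that there are $j<s$ and $a'\in\{a_j,a_{j+1}\}$ with
$$|\rho_N(a_j)-\rho_W(a')|\ge\Delta.$$
Otherwise $\rho_W(a_{j+1})\le\rho_W(a_j)+2\Delta$ for all $j<s$. Lemma 12 would then give
$$2^s\Delta/c-1\le\rho_W(a_s)\le2a_0+2s\Delta\le(2s+3)\Delta,$$
contrary to the choice of $s$.

Build a race over $H_k$ with a narrow line of length $a_j$, a wide line of length $a'$, and two-element sets $W_i$. Use the line with the smaller time $\rho$ for $\eta$, and the line with the larger time $\rho'$ for $\kappa$. By Lemma 12, this assignment does not affect the times.

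We have $a_j\le a'\le2a_j-2$. If $\Lambda_\kappa$ is the narrow line, then $T'\le T$ for FC1. If it is the wide line, then $T'\le T$ for FC2. In either case Proposition 8 applies to one of the two algorithms.

Now run FC$[\mathcal R]$. By monotonicity and Lemma 12, $\eta$ is available by iteration $\rho+2c+2$. By Lemma 11, all the $\gamma_I$ are available by iteration $\rho+\Delta\le\rho'$.

For $t<\rho'$, the set $F_{\mathcal R}^t(\downarrow\Lambda_\kappa)$ lies in the set $\mathcal D_{\ell'-c-1}$ of that line. Every subexpression evaluated on it therefore stays in $\mathcal L_\kappa$. Lemma 7 and (M) give, by induction,
$$\downarrow J_t\subseteq F_{\mathcal R}^t(\downarrow\Lambda_\kappa)\cup\overline{J'}\subseteq\mathcal L_\kappa\cup\overline{J'}\qquad(t\le\rho').$$
Lemma 11 now gives $|J_{\rho'}|\ge2^{2^k}-2$. □

In view of the upper bound $4^{4^{|J|}}$, this lower bound is optimal up to the constant in the top exponent.

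One can match both FC1 and FC2 by running them side by side. Our last result shows that any finite collection of admissible groups, run in this way, loses to a further group.

**Theorem 14.** *For every $c\ge1$ there is an admissible group $\mathcal R$ of depth $7c$ with the following property. For every $k\ge2$ there is a set of $O(k)$ triples on which every admissible group of depth at most $c$ stores at least $2^{2^k}-2$ triples, while FC$[\mathcal R]$ stores $O(k)$ triples and stops within $k+1$ iterations. The implied constants depend only on $c$.*

**Proof.** Let $t_0=4k+5$. Take a race over $H_k$ with $\Lambda_\eta$ narrow of length $\ell=k+2$ and $\Lambda_\kappa$ wide of length $\ell'=ct_0+1$.

For a group of depth at most $c$, (8) and (6) give
$$F_2^{t_0}(\downarrow J)\subseteq\ \downarrow J_{t_0}\subseteq F_2^{ct_0}(\downarrow J)\subseteq\mathcal L_\kappa\cup\overline{J'}.$$
Since $t_0=2\ell+2k+1$, the first set contains every $\gamma_I$. Lemma 11 gives the lower bound.

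Let $\mathcal R$ consist of $gc(\theta_1,\theta_2)$ and all rules of depth at most $7c$ that use only $gi$ and transposition. Up to renaming and repeated transposition there are finitely many. Every step of a wide line uses only G5, so FC$[\mathcal R]$ advances $7c$ steps per iteration on $\Lambda_\kappa$. It reaches $\bar J$ by iteration $t^*=\lceil\ell'/(7c)\rceil\le k$.

On the narrow line, let $i\le\ell-2$, and let $u_i$ be as in the proof of Proposition 5. The set $\mathcal D_{i-1}\,\cup\downarrow u_i$ meets cell $i$ in $\downarrow\{h_i,u_i\}$, and it meets every other cell in a closed set. Now $\downarrow u_i$ consists of all triples of cell $i$ whose support misses $W_{i+2}$. The premises of G5 have equal supports, so in this cell they lie both in $\downarrow u_i$ or both in $\downarrow h_i$. Hence $\mathcal D_{i-1}\,\cup\downarrow u_i$ is closed under G5. Together with Proposition 5, this shows that every subexpression of a rule of $\mathcal R$, evaluated on $\mathcal D_{i-1}$, stays in $\mathcal D_i$.

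So in the iterations before $t^*$, all subexpressions evaluated on either line stay in its locked part. By Lemma 7 and (M), the sets $J_t$ with $t<t^*$ consist of regular triples and members of $\tilde H_k$. There are $O(k)$ of these, and $J_{t^*}=J_*$ has $\ell'$ members. □

## 6. Conclusions

Replacing generalized contraction and intersection by rule $U$ changes the number of iterations by at most a factor of two. It can nevertheless raise or lower the number of stored triples by a factor $3^{n-o(n)}$, the largest possible exponential rate. No admissible group of rules is within a polynomial of both FC1 and FC2 on all inputs. The lower bounds count triples that survive the removal of redundant ones, so a faster implementation of that step does not affect them.

These results concern worst-case inputs, and algorithms that apply all their rules in every iteration. They are consistent with the experiments on random inputs in [1], and they leave room for algorithms that choose which inference to perform next. It would be useful to know on which natural classes of inputs, such as saturated statements, the costs of FC1 and FC2 are polynomially related.

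## References

[1] M. Baioletti, G. Busanello, B. Vantaggi, Conditional independence structure and its closure: Inferential rules and algorithms, International Journal of Approximate Reasoning 50 (2009) 1097–1114.

[2] D. Bremner, Incremental convex hull algorithms are not output sensitive, Discrete and Computational Geometry 21 (1999) 57–68.

[3] A.P. Dawid, Conditional independence in statistical theory, Journal of the Royal Statistical Society B 41 (1979) 1–31.

[4] P. de Waal, L.C. van der Gaag, Stable independence and complexity of representation, in: Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence, 2004.

[5] R.L. Graham, Bounds on multiprocessing timing anomalies, SIAM Journal on Applied Mathematics 17 (1969) 416–429.

[6] S. Lopatatzidis, L.C. van der Gaag, Concise representations and construction algorithms for semi-graphoid independency models, International Journal of Approximate Reasoning 80 (2017) 377–392.

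[7] F. Matúš, Lengths of semigraphoid inferences, Annals of Mathematics and Artificial Intelligence 35 (2002) 287–294.

[8] J. Pearl, Probabilistic Reasoning in Intelligent Systems, Morgan Kaufmann, 1988.

[9] J.M. Peña, Representing independence models with elementary triplets, International Journal of Approximate Reasoning 88 (2017) 587–601.

[10] M. Studený, Semigraphoids and structures of probabilistic conditional independence, Annals of Mathematics and Artificial Intelligence 21 (1997) 71–98.

[11] M. Studený, Complexity of structural models, in: Proceedings of Prague Stochastics '98, Prague, 1998, pp. 521–528.

[12] K. Takata, A worst-case analysis of the sequential method to list the minimal hitting sets of a hypergraph, SIAM Journal on Discrete Mathematics 21 (2007) 936–946.

[13] L.C. van der Gaag, M. Baioletti, J.H. Bolt, A lattice representation of independence relations, Proceedings of Machine Learning Research 72 (2018) 487–498.
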